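# A parity law for the farthest element rule in the parallel viscosity algorithm for finite families of rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel viscosity algorithm of Khonchaliew, Khamdam, Petrot and Plubtieng applies $M$ nonexpansive mappings without averaging them and keeps the candidate farthest from the current point. We ask whether this rule can find a common fixed point when the mappings contract nothing. For $M\geqslant2$ rotations about a common affine subspace of finite codimension $d\geqslant2$, and viscosity weights $1/(k+1)$, the algorithm converges for almost every family, whatever its other data, if and only if $d$ is even. The positive part includes the equilibrium and inertial steps and allows all admissible weights with $\alpha_{k+1}/\alpha_k\to1$. For odd $d$, almost every pair of rotations produces limit cycles. For the basic anchored iteration in $\mathbb R^3$, almost every family and anchor keep every trajectory eventually a fixed distance away from the solution. An elementary example also shows that the published convergence theorem fails for general nonexpansive mappings.

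**Keywords:** Fixed point problems, equilibrium problems, parallel viscosity algorithm, farthest element rule, isometry, generic convergence.

**2020 MSC:** 47H09, 47J25, 37A05, 90C33.

## 1. Introduction

Let $H$ be a real Hilbert space. A standard way to select a fixed point of a nonexpansive mapping $S:H\to H$ is to attach the iterates to an anchor $u$, as Halpern [8] did:

$$x_{k+1}=\alpha_ku+(1-\alpha_k)Sx_k. \tag{1.1}$$

Wittmann [16] proved strong convergence for a class of weights containing $\alpha_k=1/(k+1)$. Moudafi [13] replaced the anchor by a contraction, and Marino and Xu [11] added a strongly positive operator. None of these results requires $S$ to be averaged, so they all cover isometries. Bauschke [2] treated finitely many mappings used in cyclic order, assuming that their cyclic compositions have only the common fixed points.

One may instead evaluate all the mappings and use the one that moves the point most. This rule appears in the relaxation method for linear inequalities [12]. It has been studied for projections [4], for hybrid methods [1], and recently for string-averaging methods [5].

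In 2024, Khonchaliew et al. [9] combined the rule with viscosity and subgradient extragradient steps, again without averaging the mappings. Their method is Algorithm 3.1 below. Its simplest case is

$$\begin{cases}u_k^i=\alpha_ku+(1-\alpha_k)S_ix_k,& i=1,\dots,M,\\ x_{k+1}=u_k^{i_k},& i_k\in\arg\max_i\|u_k^i-x_k\|.\end{cases} \tag{1.2}$$

Strong convergence for all nonexpansive families with a solution is asserted in [9, Theorem 3.5]. However, formula (3.21) of [9] infers $\|x_k-x_{k-1}\|\to0$ from $\theta_k\|x_k-x_{k-1}\|\to0$, where the inertial parameter $\theta_k$ may vanish. Some regularity of the weights is known to be needed even for $M=1$ [15]. For $M=2$, Example 4.1 shows that no choice of weights restores the assertion.

In this paper, we ask whether the farthest element rule keeps the ability of (1.1) to handle isometries. Arguments for projections use a loss of distance to the solution, which isometries do not provide. The cyclic argument uses one fixed composition, whereas the order in (1.2) depends on the trajectory. We are not aware of an earlier result on this question.

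For $M\geqslant2$ rotations about a common affine subspace of codimension $d$, we prove the following.

1. If $d$ is even and $\alpha_{k+1}/\alpha_k\to1$, the full algorithm of [9] converges strongly for almost every family (Theorem 3.5).
2. If $d\geqslant3$ is odd and $\alpha_k=1/(k+1)$, then (1.2) diverges on a nonempty open set of anchors and starting points. This holds for almost every family when $M=2$, and for a nonempty open set of families when $M\geqslant3$ (Theorem 3.6).
3. In $\mathbb R^3$, for almost every family and anchor, (1.2) diverges from every starting point, provided that $1/\alpha_k$ has bounded increments (Theorem 3.10).

Section 2 collects the tools. Section 3 recalls the algorithm and proves the three theorems. Section 4 gives examples that mark the limits of the convergence theorem.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_F$ for the metric projection onto $F$. "Almost every" refers to Haar measure on $SO(d)^M$ and Lebesgue measure on $\mathbb R^d$.

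**Definition 2.1.** Let $F\subset H$ be a closed affine subspace of finite codimension $d$, and identify $(F-F)^\perp$ with $\mathbb R^d$. The *rotation about $F$* given by $U\in SO(d)$ is the mapping $x\mapsto P_Fx+U(x-P_Fx)$.

**Definition 2.2.** For affine isometries $V_1,\dots,V_M$ of $\mathbb R^d$, put
$$D_i(s)=\|V_is-s\|,\qquad D(s)=\max_iD_i(s).$$
An *$\varepsilon$-orbit* is a finite or infinite sequence $(s_j,i_j)$ such that
$$\|s_{j+1}-V_{i_j}s_j\|\leqslant\varepsilon,\qquad D_{i_j}(s_j)\geqslant D(s_j)-\varepsilon .$$
A $0$-orbit is called a *greedy orbit*. A *word* is a nonempty string $\omega=(j_1,\dots,j_n)$ of indices, and $V_\omega=V_{j_n}\cdots V_{j_1}$.

**Remark 2.3.** Each $D_i$ is $2$-Lipschitz and satisfies $D_i(V_is)=D_i(s)$. Hence every $\varepsilon$-orbit satisfies
$$D(s_{j+1})\geqslant D(s_j)-3\varepsilon. \tag{2.1}$$
In particular, the largest displacement never decreases along a greedy orbit.

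An *algebraic set* is the common zero set of a family of polynomials. The next facts are standard; see [14] for (i) and (ii).

**Lemma 2.4.**

(i) *Every nonempty collection of algebraic subsets of $\mathbb R^n$ has a minimal member.*

(ii) *Consider polynomial equations that are homogeneous in $v\in\mathbb C^d$ and depend polynomially on parameters. The parameters admitting a solution $v\ne0$ form an algebraic set.*

(iii) *A proper algebraic subset of $SO(d)^M$ or of $SO(d)^M\times\mathbb R^d$ is null and nowhere dense.*

**Lemma 2.5** ([6, 10]). *Almost every tuple in $SO(3)^M$ freely generates a free group. Two words commute under concatenation exactly when they have the same primitive root, that is, the same shortest word of which they are powers.*

We also need the Krylov–Bogolyubov construction. See [3] for its use with approximate trajectories.

**Lemma 2.6.** *Let $(s_j^n,i_j^n)_{0\leqslant j<N_n}$ be $\varepsilon_n$-orbits in a fixed closed ball $B$, where $\varepsilon_n\to0$ and $N_n\to\infty$. Then there is a stationary random greedy orbit $(s_j,i_j)_{j\geqslant0}$ in $B$ such that $N_n^{-1}\sum_js_j^n\to\mathbb Es_0$ along a subsequence.*

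*Proof.* Extend each orbit arbitrarily to a point of the compact space $(B\times\{1,\dots,M\})^{\mathbb N}$, and average the point masses at its first $N_n$ shifts. A subsequence of these measures converges weakly to a shift-invariant measure. The continuous nonnegative function
$$\|s_1-V_{i_0}s_0\|+D(s_0)-D_{i_0}(s_0)$$
has integrals at most $2\varepsilon_n+O(1/N_n)$. It therefore vanishes almost surely in the limit, as do all its shifts. Integrating $s_0$ gives the last assertion. □

## 3. Main results

Let $C\subset H$ be nonempty, closed and convex. For $f:H\times H\to\mathbb R$, put
$$EP(f,C)=\{x\in C:f(x,y)\geqslant0\text{ for all }y\in C\}.$$
The problem is to find a point of $\Omega=EP(f,C)\cap\bigcap_i\operatorname{Fix}S_i$. We keep the assumptions of [9]:

(A1) $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for $y\in C$.

(A2) $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $H$ for $x\in H$.

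(A3) For $x,y\in C$, $f(x,y)\geqslant0$ implies $f(y,x)\leqslant0$.

(A4) $f(x,z)\leqslant f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ on $H$, for some $c_1,c_2>0$.

Further, $A$ is bounded and linear with $\langle Ax,x\rangle\geqslant\beta\|x\|^2$, the mapping $h$ is a $\rho$-contraction, and $0<\gamma<\beta/\rho$.

**Algorithm 3.1** ([9, Algorithm 3.2]).

*Initialization.* Take $x_0,x_1\in H$, $\lambda_1>0$, $\mu\in[0,1)$, $\varphi,\tau\in(0,1)$, $0<\sigma<1/(2\tau)$ and $\sigma\leqslant\eta<1/\tau$. Take sequences such that

- $\xi_k\geqslant1$, $\rho_k\geqslant0$ and $\sum(\xi_k-1+\rho_k)<\infty$;
- $\delta_k\in(\varphi,1]$ and $\delta_k\to1$;
- $\alpha_k\in(0,1)$, $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $0\leqslant\epsilon_k=o(\alpha_k)$.

*Step 1.* Put $w_k=x_k+\theta_k(x_k-x_{k-1})$, where $\theta_k\in[0,\mu]$ and $\|w_k-x_k\|\leqslant\epsilon_k$.

*Step 2.* Compute
$$\begin{aligned}y_k&=\arg\min_{y\in C}\{\eta\lambda_kf(w_k,y)+\tfrac12\|y-w_k\|^2\},\\ T_k&=\{z:\langle w_k-\eta\lambda_kr_k-y_k,z-y_k\rangle\leqslant0\},\\ z_k&=\arg\min_{y\in T_k}\{\sigma\lambda_kf(y_k,y)+\tfrac12\|y-w_k\|^2\},\end{aligned}$$
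where $r_k\in\partial_2f(w_k,y_k)$ realizes the optimality condition for $y_k$.

*Step 3.* Put $m_k=f(w_k,z_k)-f(w_k,y_k)-f(y_k,z_k)$ and
$$\lambda_{k+1}=\min\Big\{\xi_k\lambda_k+\rho_k,\ \frac{\tau\delta_k(\|w_k-y_k\|^2+\|y_k-z_k\|^2)}{2m_k}\Big\},$$
omitting the second entry if $m_k\leqslant0$.

*Step 4.* Put $u_k^i=\alpha_k\gamma h(w_k)+(I-\alpha_kA)S_iz_k$. Choose any $i_k$ maximizing $\|u_k^i-w_k\|$, set $x_{k+1}=u_k^{i_k}$, and repeat.

The choice $f=0$, $C=H$, $\theta_k=0$, $A=I$, $\gamma=1$ and $h\equiv u$ gives (1.2). From [9] we use only the following facts about Steps 2 and 3, whose proofs do not involve formula (3.21) there.

**Lemma 3.2** ([9, Remark 3.1, Lemma 3.4 and the proof of Theorem 3.5]). *Assume* (A1)–(A4) *and $EP(f,C)\ne\emptyset$. Put $e_k=\|w_k-y_k\|+\|y_k-z_k\|$. Then $EP(f,C)$ is closed and convex, and the following hold.*

(i) *There is $c_0>0$ such that $\|z_k-p\|^2\leqslant\|w_k-p\|^2-c_0e_k^2$ for all $p\in EP(f,C)$ and all large $k$.*

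(ii) *If $e_{k_n}\to0$ and $w_{k_n}\rightharpoonup x$ along a subsequence, then $x\in EP(f,C)$.*

Call a family of affine isometries *resonant* if there are a word $\omega$ with at least two different letters, a letter $i$ of $\omega$, and a point $s$ such that
$$D_i(V_\omega^ms)=D_i(s)>0\qquad\text{for all }m\geqslant0 .$$
The next lemma reduces persistent switching, however irregular, to this periodic condition. The use of a minimal algebraic set of positive measure is in the spirit of Furstenberg [7].

**Lemma 3.3.** *Let $(s_j,i_j)_{j\geqslant0}$ be a bounded stationary random greedy orbit of a nonresonant family. Then, almost surely, either $D(s_0)=0$ or $i_j$ is constant.*

*Proof.* By (2.1), $D(s_{j+1})\geqslant D(s_j)$. Both sides have the same law, so almost surely $D(s_j)$ equals a random number $c$ that does not depend on $j$.

Suppose that the conclusion fails. By stationarity, the event $\mathcal E=\{i_0=i\ne i_1,\ c>0\}$ has positive probability for some $i$. On $\mathcal E$, the pair $(s_0,c)$ lies in the algebraic set
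$$Z_0=\{(s,t):D_i(s)^2=t^2\}.$$
By Lemma 2.4(i), there is a minimal algebraic set $Z\subset Z_0$ for which $\mathcal E_Z=\mathcal E\cap\{(s_0,c)\in Z\}$ has positive probability.

By Poincaré recurrence, almost every sequence in $\mathcal E_Z$ has $(s_n,c)\in Z$ for some $n\geqslant2$. There are only countably many words. Hence there is a word $\omega$, beginning with $i$ and then a different letter, such that $(V_\omega s_0,c)\in Z$ on a part of $\mathcal E_Z$ of positive probability.

The set $\{(s,t)\in Z:(V_\omega s,t)\in Z\}$ is algebraic, so minimality forces it to equal $Z$. Choose $(s,t)\in Z$ with $t>0$. Then $(V_\omega^ms,t)\in Z_0$ for all $m$, and the family is resonant. This is a contradiction. □

**Lemma 3.4.** *Let $d$ be even. Outside a countable union of proper algebraic subsets of $SO(d)^M$, no $U_i$ has a nonzero fixed vector, and every bounded stationary random greedy orbit of $U_1,\dots,U_M$ has mean zero.*

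*Proof.* Since $-I\in SO(d)$, the equation $\det(I-U_i)=0$ defines a proper algebraic subset. We discard these sets. The Cesàro means of $U_i^js$ then tend to zero for every $s$, and $D(s)=0$ only for $s=0$. It remains to show that the index is almost surely constant on $\{s_0\ne0\}$.

If $d=2$, then $D_i(s)^2=(2-\operatorname{tr}U_i)\|s\|^2$, and it suffices to make the traces distinct. Let $d\geqslant4$. By Lemma 3.3, we need only exclude resonance.

Fix a word $\omega$ containing different letters $i$ and $l$. Let $\chi_1,\dots,\chi_d$ be the eigenvalues of $W=U_\omega$, and consider two conditions:

(a) $\chi_a^2\ne\chi_b\chi_c$ unless $a=b=c$;

(b) $v^{\mathsf T}U_iv\ne0$ for every complex eigenvector $v$ of $W$.

Here the transpose involves no conjugation. Under (a), the eigenvalues are distinct. Two of them are then nonreal and conjugate, with product $1$, so (a) also gives $\chi_a^2\ne1$ for all $a$.

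Assume (a) and (b), and expand a real vector $s\ne0$ in eigenvectors as $s=\sum t_av_a$. Then
$$D_i(W^ms)^2=2\|s\|^2-2\sum_{b,c}t_bt_c(\chi_b\chi_c)^m\,v_b^{\mathsf T}U_iv_c .$$
If $t_a\ne0$, the nonconstant geometric sequence $(\chi_a^2)^m$ has the nonzero coefficient $-2t_a^2v_a^{\mathsf T}U_iv_a$. Distinct geometric sequences are linearly independent, so $D_i(W^ms)$ is not constant.

Condition (a) fails exactly when a symmetric polynomial in the eigenvalues vanishes. Condition (b) fails exactly when $v\wedge Wv=0$ and $v^{\mathsf T}U_iv=0$ have a common nonzero solution. By Lemma 2.4(ii), the tuples violating (a) or (b) form an algebraic set. We show that it is proper.

Let $X$ be block diagonal and skew-symmetric, with rationally independent frequencies. In the standard basis, its eigenvectors are $v=\mathbf e_{2a-1}\pm\sqrt{-1}\,\mathbf e_{2a}$.

For each such $v$, the polynomial $Y\mapsto v^{\mathsf T}Y^2v$ on real skew-symmetric matrices is nonzero. Indeed, it equals $-1$ at the rotation generator of the plane $(\mathbf e_{2a-1},\mathbf e_b)$, where $b\notin\{2a-1,2a\}$. Choose $Y$ at which none of these polynomials vanishes.

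Let $n_i,n_l\geqslant1$ count the occurrences of $i,l$ in $\omega$. Take
$$U_i=e^{tY},\qquad U_l=e^{t(X-n_iY)/n_l},$$
and let the other matrices be $I$. Then $W=I+tX+O(t^2)$. Thus (a) holds for small $t>0$, and the eigenlines of $W$ tend to those of $X$.

A unit eigenvector of $W$ satisfies $v^{\mathsf T}v=0$, because its eigenvalue has square different from $1$. Also $v^{\mathsf T}Yv=0$. Consequently,
$$v^{\mathsf T}U_iv=\tfrac12t^2v^{\mathsf T}Y^2v+O(t^3)\ne0$$
for small $t>0$, which is (b). Taking the union of the exceptional sets over all $\omega$ and $i$ completes the proof. □

We can now prove the convergence theorem.

**Theorem 3.5.** *Let $d\geqslant2$ be even. There is a null and meagre set $\mathcal N\subset SO(d)^M$, depending only on $d$ and $M$, with the following property. Let $S_1,\dots,S_M$ be rotations about a closed affine subspace $F$ of codimension $d$, given by a tuple outside $\mathcal N$. Assume* (A1)–(A4), *$\Omega\ne\emptyset$ and $\alpha_{k+1}/\alpha_k\to1$. Then every sequence generated by Algorithm 3.1 converges strongly to the unique point*
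$$p=P_\Omega(I-A+\gamma h)(p).$$

*Proof.* Take $\mathcal N$ from Lemma 3.4, so that $\Omega=F\cap EP(f,C)$. The mapping $A-\gamma h$ is Lipschitz and strongly monotone with modulus $\nu=\beta-\gamma\rho$. Hence $p$ exists and is unique. With $b=\gamma h(p)-Ap$, it satisfies
$$\langle b,x-p\rangle\leqslant0\qquad(x\in\Omega). \tag{3.1}$$

We have $\|S_{i_k}z_k-p\|=\|z_k-p\|$ and
$$x_{k+1}-p=(I-\alpha_kA)(S_{i_k}z_k-p)+\alpha_k\gamma(h(w_k)-h(p))+\alpha_kb. \tag{3.2}$$
Since $\|I-\alpha A\|\leqslant1-\alpha\beta+O(\alpha^2)$, Lemma 3.2(i) gives, for large $k$,
$$\|x_{k+1}-p\|\leqslant(1-\nu\alpha_k/2)\|x_k-p\|+\alpha_k(\|b\|+1).$$
Thus $x_k$, $w_k$ and $z_k$ are bounded.

Put $\Phi_k=\|x_k-p\|^2$ and $b_k=\langle b,x_{k+1}-p\rangle$. Squaring (3.2), and using Lemma 3.2(i) and $\|w_k-x_k\|=o(\alpha_k)$, we obtain
$$\Phi_{k+1}\leqslant(1-2\nu\alpha_k)\Phi_k-\tfrac{c_0}2e_k^2+2\alpha_kb_k+o(\alpha_k).$$
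For fixed $L$, iteration and the ratio condition on the weights yield
$$\Phi_{k+L}\leqslant(1-2\nu L\alpha_k)\Phi_k-\frac{c_0}4\sum_{j=k}^{k+L-1}e_j^2+2\alpha_k\sum_{j=k}^{k+L-1}b_j+o(\alpha_k). \tag{3.3}$$

Fix $\varepsilon>0$. We claim that there is $L$ such that, for every $k\geqslant L$,
$$\max_{k\leqslant j<k+L}e_j\leqslant\frac1L\quad\Longrightarrow\quad\frac1L\sum_{j=k}^{k+L-1}b_j\leqslant\varepsilon. \tag{3.4}$$
Otherwise there are windows $J_n=[k_n,k_n+n)$, with $k_n\geqslant n$, on which $e_j\leqslant1/n$ and the mean of $b_j$ exceeds $\varepsilon$. Let $\bar x_n$ be the mean of $x_j$ over $J_n$. Along a subsequence, $\bar x_n\rightharpoonup\bar x$ and $\langle b,\bar x-p\rangle\geqslant\varepsilon$. We contradict (3.1) by showing that $\bar x\in\Omega$.

Given $g\in H$, choose $j_n\in J_n$ with $\langle g,x_{j_n}\rangle\geqslant\langle g,\bar x_n\rangle$. By Lemma 3.2(ii), every weak cluster point of $x_{j_n}$ belongs to $EP(f,C)$. So no $g$ strictly separates $\bar x$ from this closed convex set, and $\bar x\in EP(f,C)$.

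Next put $s_j=x_j-P_Fx_j\in\mathbb R^d$. Step 4 gives
$$s_{j+1}=U_{i_j}s_j+O(\alpha_j+e_j),\qquad\|u_j^i-w_j\|=\|U_is_j-s_j\|+O(\alpha_j+e_j).$$
Hence $(s_j,i_j)_{j\in J_n}$ is an $o(1)$-orbit. By Lemmas 2.6 and 3.4, its mean $\bar x_n-P_F\bar x_n$ tends to zero along a further subsequence. Thus $\bar x\in F$, and (3.4) is proved.

If the premise of (3.4) fails, the term involving $e_j^2$ in (3.3) dominates all terms of order $\alpha_k$. So in either case, for large $k$,
$$\Phi_{k+L}\leqslant(1-2\nu L\alpha_k)\Phi_k+3L\varepsilon\alpha_k .$$
The ratio condition makes $\sum\alpha_k$ diverge on each residue class modulo $L$. It follows that $\limsup\Phi_k\leqslant3\varepsilon/(2\nu)$. Since $\varepsilon$ was arbitrary, $x_k\to p$. □

For the negative results, it suffices to study (1.2) in $\mathbb R^d$ with $S_i=U_i$. This case embeds in the general one by placing the origin in $F$ and taking $u,x_1\perp F$. From now on,
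$$V_is=U_is+u,$$
and $D_i$ and $D$ refer to these affine isometries.

The first obstruction is a fixed vector of a composition. This is the situation that the hypothesis of [2] excludes for the cyclic method. We show that the farthest element rule can follow the resulting cycle forever.

**Theorem 3.6.** *Let $\alpha_k=1/(k+1)$, and let $U_1,U_2\in O(d)$ satisfy $\operatorname{Fix}(U_2U_1)\not\subset\operatorname{Fix}(U_1^2)$. If $M\geqslant3$, let $U_3,\dots,U_M\in O(d)$ be sufficiently close to $I$. Then, for a nonempty open set of pairs $(u,x_1)$, the odd and even iterates of* (1.2) *have different limits.*

*For odd $d\geqslant3$, this conclusion holds for almost every pair in $SO(d)^2$, and on a nonempty open subset of $SO(d)^M$ for every $M\geqslant2$.*

*Proof.* Put $s_k=kx_k$, so that $s_{k+1}=V_{i_k}s_k$. Expanding the squared distances in (1.2) shows that $i_k$ is chosen to maximize
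$$D_i(s_k)^2-\frac2{k+1}\langle u,U_is_k\rangle. \tag{3.5}$$

Let $W=U_2U_1$, $y=P_{\operatorname{Fix}W}(u+U_2u)$ and $y'=U_1y$. Then $U_2y'=y$. We first find an anchor for which
$$\max\{0,\ \langle u,y'-U_2y\rangle,\ \langle u,y-U_1y'\rangle\}<\|y-y'\|^2. \tag{3.6}$$

The quadratic form $\langle v,U_1v\rangle$ on $\operatorname{Fix}W$ has a unit eigenvector $v$ with eigenvalue $c\in(-1,1)$. Otherwise this space would be spanned by vectors with $U_1v=\pm v$, contrary to the hypothesis. Take
$$u=\frac{v+U_1v}{2+2c}.$$
For $x\in\operatorname{Fix}W$ we have $\langle u+U_2u,x\rangle=\langle u,x+U_1x\rangle=\langle v,x\rangle$. Hence $y=v$.

The unit vectors $y'$ and $U_2y$ both have inner product $c$ with $y$, so $\langle y',U_2y\rangle\geqslant2c^2-1$. Therefore
$$\langle u,y'-U_2y\rangle=\frac{1-\langle y',U_2y\rangle}{2+2c}\leqslant1-c<\|y-y'\|^2 .$$
The other inequality is symmetric. Thus (3.6) holds, with a uniform margin, in a neighbourhood of this anchor. For $l\geqslant3$, we require $\|I-U_l\|<\sqrt{2-2c}$.

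Since $u+U_2u-y\perp\operatorname{Fix}W$, there is $z$, depending linearly on $u$, with $V_2V_1z=z+y$. Let $s=ty+z$ and $q=V_1s-s=t(y'-y)+O(1)$. The identities $V_2V_1s=s+y$ and $V_2V_1(s-y)=s$ give
$$D_1(s)=D_1(V_1s)=\|q\|,\qquad D_2(s)=\|q-y'\|,\qquad D_2(V_1s)=\|q-y\|.$$
Consequently, both $D_1(s)^2-D_2(s)^2$ and $D_2(V_1s)^2-D_1(V_1s)^2$ equal $t\|y-y'\|^2+O(1)$.

Start at $s_1=Ly+z+e$, where $L\geqslant1$ and $\|e\|\leqslant1$, and apply $V_1$ and $V_2$ alternately. Then
$$s_{2n+1}=ty+z+W^ne,\qquad t=L+n.$$
At odd times, the advantage of index $1$ over index $2$ in (3.5) is
$$t\Big(\|y-y'\|^2-\frac2{k+1}\langle u,y'-U_2y\rangle\Big)+O(1+t\|e\|).$$
At even times, the advantage of index $2$ over index $1$ is the same expression with $y-U_1y'$ in place of $y'-U_2y$.

By (3.6), both advantages are positive for all $k\geqslant1$ if $L$ is large and $e$ is small. Every index $l\geqslant3$ loses by an amount of order $t^2$. So the rule forces this alternation on an open set of pairs $(u,x_1)$, and
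$$x_{2n+1}\to y/2,\qquad x_{2n}\to y'/2 .$$

Finally, let $d\geqslant3$ be odd. For a Haar-distributed pair, $W$ and $U_1$ are independent and Haar-distributed. The matrix $W$ has a unit fixed vector $v$, and $U_1^2v\ne v$ almost surely. Also, the eigenvalue $1$ of $W$ is almost surely simple. Near such a pair, $c$ varies continuously, so the conditions $|c|<1$ and $\|I-U_l\|<\sqrt{2-2c}$ hold on a nonempty open subset of $SO(d)^M$. □

In $\mathbb R^3$ we can treat every $M\geqslant2$ and every starting point. Let $a_i$ be a unit vector on the axis of $U_i$, let $\vartheta_i\in[0,\pi]$ be its angle, and put $\kappa_i=2\sin(\vartheta_i/2)$. The displacements of the linear family are
$$\Delta_i(v)=\|U_iv-v\|=\kappa_i\sqrt{\|v\|^2-\langle v,a_i\rangle^2},\qquad\Delta=\max_i\Delta_i. \tag{3.7}$$

**Lemma 3.7.** *Almost every $(U_1,\dots,U_M,u)\in SO(3)^M\times\mathbb R^3$ has the following properties.*

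(G1) *The $U_i$ freely generate a free group, and the $\kappa_i$ are distinct.*

(G2) *For $i,m\ne l$ and every integer $g\geqslant1$, the system*
$$\Delta_i(v)=\Delta_l(v)=\Delta_m(U_l^gv)=1 \tag{3.8}$$
*has finitely many solutions, and none is orthogonal to $a_l$.*

(G3) *For every word $\omega$ there is $b_\omega\in\operatorname{Fix}U_\omega$ with $\langle V_\omega s-s,b_\omega\rangle=1$ for all $s$.*

*Proof.* Property (G1) follows from Lemmas 2.4(iii) and 2.5. It implies that the axes are distinct and that each $\vartheta_i/\pi$ is irrational.

For (G3), let $b$ be the axial vector of $U_\omega-U_\omega^{\mathsf T}$. It is fixed by $U_\omega$, so $\langle V_\omega s-s,b\rangle=\langle V_\omega0,b\rangle$. This polynomial in the data is nonzero when all the $U_i$ equal one small rotation about $u\ne0$. It is therefore nonzero almost everywhere, and we rescale $b$.

For (G2), put $B_i=\kappa_i^2(I-a_ia_i^{\mathsf T})$. The matrix $B_i-B_l$ is invertible. Indeed, it has eigenvalue $\kappa_i^2-\kappa_l^2$ on $a_i\times a_l$, and on the plane of the two axes it is a difference of rank-one forms with different kernels.

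Thus the solutions of (3.8) lie on two nonsingular projective conics. There are finitely many of them unless, for some real $t$,
$$B_i=B_l+t\,U_l^{-g}(B_m-B_l)U_l^g .$$
If $m=i$, determinants give $t=1$. Then $U_l^ga_i=\pm a_i$, contrary to (G1). If $m\ne i$, the right side is singular for at most three values of $t$. The matrix $B_i$ is singular, independent of $U_l,U_m$, and has no atoms. So equality has probability zero.

A solution orthogonal to $a_l$ would satisfy
$$\|v\|=\kappa_l^{-1},\qquad\langle v,a_i\rangle^2=\kappa_l^{-2}-\kappa_i^{-2}\ne0,\qquad\langle U_l^gv,a_m\rangle^2=\kappa_l^{-2}-\kappa_m^{-2}.$$
Condition on $U_l$ and all the angles, so that the other axes are independent and uniform. If $m\ne i$, the first two equations leave at most four choices of $v$. The third then holds only for a null set of $a_m$.

If $m=i$, the projection $a'$ of $a_i$ onto $a_l^\perp$ is orthogonal to one of the vectors $(U_l^g\pm I)v$. Both operators are invertible on that plane. So the direction of $a'$ leaves at most four choices of $v$, and each allows at most one value of $\|a'\|$. This is again a null event. □

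The next lemma says that switching after an infinite run must increase the displacement.

**Lemma 3.8.** *Assume* (G1) *and* (G2). *Let $(v_j,i_j)_{j\in\mathbb Z}$ be a greedy orbit of $U_1,\dots,U_M$ with $\Delta(v_j)=1$ for all $j$. If $i_j=i$ for all $j<0$, then $i_0=i$.*

*Proof.* Suppose that $i_0=l\ne i$, and put $v=v_0$. Then $\Delta_i(v)=\Delta_l(v)=1$. The past of the orbit is dense in the circle $\Gamma$ obtained by rotating $v$ about $a_i$. Hence $\Delta_l\leqslant1$ on $\Gamma$. By (3.7), $v$ minimizes $|\langle\cdot,a_l\rangle|$ on $\Gamma$.

**Case 1.** Suppose that $v\perp a_l$. By (G2), there is no later switch. So $\Delta_i\leqslant1$ on the whole circle of radius $\|v\|$ in $a_l^\perp$. That circle contains a vector orthogonal to $a_i$, whence
$$\kappa_i\|v\|\leqslant1=\Delta_i(v)\leqslant\kappa_i\|v\|.$$
Since also $\kappa_l\|v\|=1$, we get $\kappa_i=\kappa_l$, contrary to (G1).

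**Case 2.** Suppose that $\langle v,a_l\rangle\ne0$. Orient $a_l$ so that $\langle\cdot,a_l\rangle>0$ on $\Gamma$. Its mean on $\Gamma$ is $\langle v,a_i\rangle\langle a_i,a_l\rangle$, so we may orient $a_i$ to make both factors positive.

Let $\psi>0$ be the angle between $v$ and $a_i$, and let $\phi>0$ be the angle between $a_i$ and $a_l$. The point $v$ has the largest angle with $a_l$ on $\Gamma$, namely $\psi+\phi<\pi/2$.

Since $U_lv\ne v$, the spherical triangle inequality puts the angle between $U_lv$ and $a_i$ in
$$(\psi,\psi+2\phi]\subset(\psi,\pi-\psi).$$
Thus $\Delta_i(U_lv)>\Delta_i(v)=1$, a contradiction. □

Under (G1), $\Delta$ is a norm. Under (G3), $D$ is bounded away from zero. Since $|D-\Delta|\leqslant\|u\|$, there are constants $C_1,C_2>0$ with
$$C_1(1+\|s\|)\leqslant D(s)\leqslant C_2(1+\|s\|). \tag{3.9}$$

**Lemma 3.9.** *Assume* (G1)–(G3). *There are $T,\zeta,\varepsilon>0$ such that every $\varepsilon$-orbit $(s_j,i_j)_{0\leqslant j\leqslant N}$ of $V_1,\dots,V_M$ with $N=\lceil TD(s_0)\rceil$ satisfies*
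$$D(s_N)\geqslant(1+\zeta)D(s_0),\qquad\min_jD(s_j)\geqslant D(s_0)/2 .$$

*Proof.* Suppose not. For each $n$, take a counterexample with $T=n$, $\zeta=1/n$ and $\varepsilon=n^{-2}$. Put $r=D(s_0)\geqslant C_1$.

By (2.1), $D$ can decrease by at most $3N/n^2=O(r/n)$ between any two times. So, for large $n$, it is the first inequality that fails. It follows that, uniformly in $j$,
$$D(s_j)=(1+o(1))r,\qquad\|s_j\|=O(r),\qquad N/r\to\infty. \tag{3.10}$$
After passing to a subsequence, there are two cases.

**Case 1.** Suppose that $r$ is bounded. Lemma 2.6 gives a bounded stationary greedy orbit of the affine family.

This family is nonresonant. Indeed, $V_\omega^ms/m\to b_\omega/\|b_\omega\|^2$. If $D_i(V_\omega^ms)$ is constant, division by $m$ gives $U_ib_\omega=b_\omega$. Then $U_i$ and $U_\omega$ share an axis and commute. By (G1) and Lemma 2.5, $\omega$ contains only the letter $i$.

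Since $D>0$, Lemma 3.3 shows that the index is almost surely constant. But every orbit of a single $V_i$ is unbounded by (G3), a contradiction.

**Case 2.** Suppose that $r\to\infty$. For a fixed word $\omega$, each occurrence of $\omega$ in the index sequence increases $\langle s_j,b_\omega\rangle$ by $1+o(1)$. By (3.10),
$$\omega\text{ is repeated consecutively at most }O(r)=o(N)\text{ times}. \tag{3.11}$$

The points $v_j=s_j/r$ form a bounded $o(1)$-orbit of the linear family, with $\Delta(v_j)=1+o(1)$. Call a maximal interval of constant index a *run*.

There is an $L$ such that, for large $n$, every run of length at least $L$ ends after time $N-L$. Otherwise we could centre the orbits at the ends of longer and longer runs and pass to a limit, contradicting Lemma 3.8. By (3.11), all runs have length $o(N)$. Hence every run beginning by time $N/2$ has length less than $L$.

Let $Y$ be the set of all solutions of (3.8) with $1\leqslant g<L$. It is finite by (G2). Suppose that the index switches from $i$ to $l$ at a time $j\leqslant N/2$, and next switches to $m$ at time $j+g$. Then $v_j$ satisfies (3.8) up to $o(1)$. By compactness, it is within $o(1)$ of a point $\hat v_j\in Y$.

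For consecutive switches in this range, $\hat v_{j+g}=U_l^g\hat v_j+o(1)$. Only finitely many values are involved, so equality is exact for large $n$.

Some $v\in Y$ occurs at $N/(3L|Y|)$ or more of these switches. Each word read between two successive occurrences fixes $v$. All rotations fixing $v$ commute. By (G1) and Lemma 2.5, these words are therefore powers of one primitive word $\omega_v$, which depends only on $v$.

Thus one of finitely many fixed words is repeated consecutively at least $N/(3L|Y|)-1$ times. This contradicts (3.11). □

**Theorem 3.10.** *Let $M\geqslant2$. For almost every $(U_1,\dots,U_M,u)\in SO(3)^M\times\mathbb R^3$, the following holds. Suppose that $\alpha_k\in(0,1)$, $\alpha_k\to0$ and*
$$K=\sup_k|\alpha_{k+1}^{-1}-\alpha_k^{-1}|<\infty,$$
*as is the case for $\alpha_k=(k+1)^{-a}$ with $0<a\leqslant1$. Then there is $c>0$, depending only on the rotations, $u$ and $K$, such that every sequence generated by* (1.2) *satisfies*
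$$\liminf_{k\to\infty}\|x_k\|\geqslant c,\qquad\liminf_{k\to\infty}\|x_{k+1}-x_k\|\geqslant c,$$
*although $0$ is the unique common fixed point.*

*Proof.* Assume (G1)–(G3). Put $s_k=x_k/\alpha_k$ and $q_k=\alpha_kD(s_k)$. By (3.9),
$$C_1(\alpha_k+\|x_k\|)\leqslant q_k\leqslant C_2(\alpha_k+\|x_k\|). \tag{3.12}$$
Direct substitution gives
$$\begin{aligned}(u_j^i-x_j)/\alpha_j&=V_is_j-s_j-U_ix_j,\\ s_{j+1}&=V_{i_j}s_j-U_{i_j}x_j+(\alpha_{j+1}^{-1}-\alpha_j^{-1})x_{j+1}.\end{aligned} \tag{3.13}$$

Let $q>0$ be small, and suppose that $q_k\leqslant q$. With $N=\lceil TD(s_k)\rceil$, we have $N\alpha_k=O(q)$. For $k\leqslant j\leqslant k+N$, it follows that
$$|\alpha_k/\alpha_j-1|\leqslant KN\alpha_k=O(q),\qquad\|x_j\|\leqslant\|x_k\|+\|u\|\sum_{l=k}^{j-1}\alpha_l=O(q).$$
By (3.13), this part of $(s_j,i_j)$ is an $O(q)$-orbit. We fix $q$ so small that Lemma 3.9 applies and yields
$$q_{k+N}\geqslant(1+\zeta/2)q_k,\qquad\min_{k\leqslant j\leqslant k+N}q_j\geqslant q_k/4 .$$
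Repeating this estimate, we see that from any time $k$ with $q_k\leqslant q$, the sequence rises above $q$ without first falling below $q_k/4$.

Now let $k$ be large and $q_{k-1}>q\geqslant q_k$. By (3.12),
$$\|x_k\|\geqslant(1-\alpha_{k-1})\|x_{k-1}\|-\alpha_{k-1}\|u\|\geqslant\frac q{2C_2},$$
so $q_k\geqslant C_1q/(2C_2)$. Therefore $\liminf q_k\geqslant C_1q/(8C_2)$.

The first conclusion follows from (3.12). The second follows from $\|x_{k+1}-x_k\|\geqslant q_k-\alpha_k\|x_k\|$, since $\|x_k\|\leqslant\max\{\|x_1\|,\|u\|\}$. □

## 4. Examples

The following examples show that Theorem 3.5 does not extend to all nonexpansive mappings, to all rotations, or to all selection rules.

**Example 4.1.** On $\mathbb R^2$, take the nonexpansive mappings $S_1(s,t)=(0,s)$ and $S_2(s,t)=(t,0)$. Their only common fixed point is $0$. Let $u=(1,1)$ and $x_1=(1,0)$.

Suppose that $x_k=(1,1-b)$ with $0<b\leqslant1$, and put $a=1-\alpha_k$. In (1.2),
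$$\|u_k^1-x_k\|^2-\|u_k^2-x_k\|^2=ab(2-ab)>0 .$$
Hence $x_{k+1}=(\alpha_k,1)$, and by symmetry $x_{k+2}=(1,\alpha_{k+1})$. For every sequence $\alpha_k\to0$ in $(0,1)$, the iterates approach the cycle $(1,0),(0,1)$. Thus [9, Theorem 3.5] fails for every admissible choice of weights.

**Example 4.2.** Let $d$ be even, $U_1\in SO(d)$, $U_1^2\ne I$ and $U_2=U_1^{-1}$. Theorem 3.6 applies to this pair. So for $M=2$ the exceptional set in Theorem 3.5 cannot be empty in any even codimension.

**Example 4.3.** Let $d$ be even, $M=2$ and $\alpha_k=1/(k+1)$. For almost every $(U_1,U_2,u)$, the powers of each $U_i$ are dense in a maximal torus, and $V_i$ has a unique fixed point $p_i$. Moreover,
$$p_1-p_2=(I-U_1)^{-1}(U_1-U_2)(I-U_2)^{-1}u$$
almost surely has a nonzero component in every invariant plane of $U_1$ and of $U_2$.

By compactness, there are $L$ and $c>0$ such that every unit vector $v$ has $\langle U_1^nv,p_1-p_2\rangle\geqslant c$ for some $1\leqslant n\leqslant L$. For $s\ne p_1$, this gives an $n\leqslant L$ with
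$$\|V_1^ns-p_2\|\geqslant\|s-p_1\|+c .$$
The same holds with the indices exchanged. Alternating such blocks makes $s_k=kx_k$ grow linearly, so $x_k\not\to0$. Thus, for almost every pair and anchor, some order of the mappings fails even though the farthest element rule succeeds.

## 5. Conclusions

For $M\geqslant2$ rotations about a common affine subspace of finite codimension $d\geqslant2$, and weights $1/(k+1)$, the conclusion of [9, Theorem 3.5] holds for almost every family exactly when $d$ is even.

Theorems 3.5 and 3.10 both rest on the fact that the largest displacement cannot decrease along a greedy orbit. In even codimension, this generically makes switches rare, and long runs average out. In $\mathbb R^3$, the anchor produces a drift along the axes, and the resulting switches push the iterates away from the solution.

For odd $d\geqslant5$ and $M\geqslant3$, we have proved failure only on a nonempty open set of families. Whether almost every such family fails for some anchor remains open. The rate of convergence in Theorem 3.5 is also open.
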